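# On local and global optimality in a class of integer programming problems with shifts

Claude

*Autonomous unpublished manuscript*

In an integer programming problem it is useful to know how many variables must be changed at once before a failure to improve proves that the optimum has been reached. We determine this number for a problem of Burr and Graham [1], in terms of the differences between certain constants in its objective function.

Let $f$ be a strictly convex function on the real line, let $\alpha>0$, and let $\gamma_1,\dots,\gamma_r$ be real numbers, called *shifts*. The problem is to minimize

$$\sum_{i=1}^r f(m_i+\alpha n_i+\gamma_i)$$

over nonnegative integers $m_i,n_i$ with prescribed sums

$$\sum_{i=1}^r m_i=M,\qquad \sum_{i=1}^r n_i=N .$$

Write $\mathbb N=\{0,1,2,\dots\}$, $\ell(m,n)=m+\alpha n$ and $\mu=\min(1,\alpha)$. An *allocation* is a sequence $X=(X_1,\dots,X_r)$ of points of $\mathbb N^2$ with sum $(M,N)$. The *level* of the index $i$ is $\ell(X_i)+\gamma_i$, and the *cost* $F(X)$ is the value of the objective function. We call $X$ *$k$-optimal* if no allocation differing from it at $k$ or fewer indices has smaller cost, and *globally optimal* if no allocation at all has smaller cost. The *spread* of the shifts is $(\max_i\gamma_i-\min_i\gamma_i)/\mu$.

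Burr and Graham proved that if $\alpha$ is irrational and all shifts are zero, then every 2-optimal allocation is globally optimal. They showed that this can fail for rational $\alpha$, and asked for a systematic treatment of that case. They also conjectured that their theorem survives the introduction of shifts. Our main result deals with both questions.

**THEOREM:** *Let $f$ be strictly convex, let $D\ge0$, and put*

$$k(D)=\max\,(3,\;2\lceil D\rceil-2).$$

*(i) For every $\alpha>0$, rational or irrational, and all shifts of spread at most $D$, every $k(D)$-optimal allocation is globally optimal.*

*(ii) There is a problem with this $f$, and with spread at most $D$, in which some $(k(D)-1)$-optimal allocation is not globally optimal. If $D>0$, then $\alpha$ can be chosen irrational. If $0<D\le2$, it can be any prescribed positive irrational number.*

Thus three indices suffice up to spread 2, and in particular for the unshifted problem with rational $\alpha$. Four suffice up to spread 3, six up to spread 4, and so on. The conjecture in its original form fails for every irrational $\alpha$, even with arbitrarily small shifts. We shall also see that the method recovers the theorem of [1], and that no fixed number of indices suffices in the three-dimensional problem proposed there.

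Some related work should be mentioned. Polynomial algorithms for scheduling on identical machines were found by McCormick, Smallwood and Spieksma [6] for two job lengths, and by Goemans and Rothvoß [4] for any fixed number of lengths. Closer to our question are the test sets of Graver [5], applied to convex objectives by Murota, Saito and Weismantel [7]. Together with the finiteness theorem of Santos and Sturmfels [8], they give for each rational $\alpha$ a sufficient value of $k$, namely the Graver complexity of a $1\times3$ matrix depending on $\alpha$. Charalambous, Thoma and Vladoiu [2] showed that the Graver complexities of $1\times3$ matrices are unbounded, although their Markov complexities, which concern connectivity only, are at most three. We know of no earlier bound for the shifted problem that depends on the spread alone.

The proof of (i) occupies eight lemmas. We cut the difference of two allocations into vectors produced by the Euclidean algorithm, bound a determinant of two of these vectors by the spread, and then find a short relation among them.

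Convexity enters through a familiar fact (compare Lemma 1 of [1]). If two numbers are replaced by two numbers between them with the same sum, the sum of the values of $f$ does not increase. It decreases if the new numbers lie strictly between the old ones.

Until (i) is proved, suppose that the spread is at most $D$, that $k\ge3$, and that $X$ is $k$-optimal but not globally optimal. Among the globally optimal allocations choose $Y$ to minimize $\sum\|Y_i-X_i\|_1$ and, subject to this, to minimize $\sum\ell(Y_i-X_i)^2$.

For $g,z\in\mathbb Z^2$ we write $g\preceq z$ if each coordinate of $g$ lies between $0$ and the corresponding coordinate of $z$, inclusive. If also $\ell(g)$ lies between $0$ and $\ell(z)$, we call $g$ a *part* of $z$. The first lemma is the usual argument for test sets, as in [7].

**LEMMA 1:** *There are no parts $g_i$ of the vectors $Y_i-X_i$ such that $\sum g_i=0$ and the number of nonzero $g_i$ is between $1$ and $k$. In particular, for $i\ne j$ the vectors $Y_i-X_i$ and $X_j-Y_j$ have no nonzero part in common.*

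Proof: Otherwise $X+g$ and $Y-g$ are allocations, and convexity at each index gives $F(X+g)+F(Y-g)\le F(X)+F(Y)$. Since $F(X+g)\ge F(X)$, the allocation $Y-g$ is globally optimal. It is nearer to $X$ than $Y$ is, a contradiction.

In an allocation $Z$, we say that $i$ *can pass $g$ to* $j\ne i$ if $Z_i-g$ and $Z_j+g$ lie in $\mathbb N^2$. If $Z'$ is another allocation, the first condition follows from $g\preceq Z_i-Z'_i$, and the second from $g\preceq Z'_j-Z_j$.

**LEMMA 2:** *Let $\ell(g)>0$, and suppose that $i$ can pass $g$ to $j$ in $X$ or in $Y$. Then in that allocation the level of $i$ minus the level of $j$ is at most $\ell(g)$. In $Y$ the inequality is strict if either*

*(a) both $g\preceq Y_i-X_i$ and $g\preceq X_j-Y_j$; or*

*(b) one of these two relations holds, and in $X$ the level of $i$ is less than that of $j$.*

Proof: If the difference exceeded $\ell(g)$, passing $g$ would reduce the cost. If equality holds in $Y$, passing $g$ exchanges the two levels and gives another global optimum. In case (a) this reduces $\sum\|Y_i-X_i\|_1$. In case (b) it does not increase that sum, and it changes $\sum\ell(Y_i-X_i)^2$ by $2\ell(g)(\xi_i-\xi_j)<0$, where $\xi_i,\xi_j$ are the levels in $X$. Either conclusion contradicts the choice of $Y$.

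We now introduce the Euclidean algorithm. Put $u_0=(1,0)$ and $w_0=(0,1)$. At stage $h$ let $v_h=u_h-w_h$, and set

$$(u_{h+1},w_{h+1})=\begin{cases}(v_h,\;w_h)&\text{if }\ell(v_h)>0\quad\text{(a step of the first kind)},\\ (u_h,\,-v_h)&\text{if }\ell(v_h)<0\quad\text{(a step of the second kind)}.\end{cases}$$

If $\ell(v_h)=0$, the algorithm stops. At every stage $\ell(u_h)$ and $\ell(w_h)$ are positive, and

$$u_h=(a,-b),\qquad w_h=(-c,d),\qquad a,d\ge1,\quad b,c\ge0,\quad ad-bc=1.\tag{1}$$

A *splitting* of $z$ is an expression of $z$ as a sum of nonzero lattice vectors, its *pieces*, which lie in one closed quadrant and no two of which have values of $\ell$ of opposite signs. The sum of any nonempty collection of the pieces is then a nonzero part of $z$.

**LEMMA 3:** *If $p,q\in\mathbb N$, then $pu_h-qw_h$ has a splitting with pieces among $u_h,-w_h,v_h,v_{h+1},\dots$.*

Proof: All the listed vectors lie in the closed fourth quadrant. We use induction on $p+q$, the case $pq=0$ being trivial. The vector equals $qv_h+(p-q)u_h$ if $p\ge q$, and $pv_h+(q-p)(-w_h)$ otherwise. This is a splitting unless $\ell$ has opposite signs on the two vectors used. In that event they are $u_{h+1}$ and $-w_{h+1}$, and the coefficients have sum $\max(p,q)<p+q$.

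Call a vector *positive at stage $h$* if both its coordinates in the basis $u_h,w_h$ are positive. It is then positive at all later stages. We shall twice use the following observation.

(∗) If $x,y$ are independent, a nonempty family of vectors from $\pm x,\pm y,\pm(x+y)$ with sum zero has a subfamily of two or three members with sum zero.

Indeed, if the family has no opposite pair, it consists of equally many copies of $x$, $y$ and $-(x+y)$, or of their negatives.

**LEMMA 4:** *One of the vectors $\pm(Y_i-X_i)$ is positive at some stage.*

Proof: Suppose first that the algorithm never stops. Neither kind of step can be repeated forever, so every $u_h$ and $w_h$ is eventually replaced, and at that moment it becomes positive. Take $Y_i-X_i\ne0$. If neither it nor its negative is positive at stage $0$, then by Lemma 3 one of the two is a sum of vectors of the forms $u_h,w_h$. Such a sum is eventually positive.

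Suppose next that the algorithm stops at stage $h$ and that the lemma is false. By Lemma 3, all the $Y_i-X_i$ split into pieces $\pm u_h,\pm w_h,\pm v_h$. The pieces have total zero, so (∗) contradicts Lemma 1.

Let $\eta$ be the first stage of the kind described in Lemma 4. Put $u=u_\eta$, $w=w_\eta$, $e=u+w$, and let $a,b,c,d$ be as in (1). From now on "positive" refers to this stage. Give $X$ and $Y$ the names $S$ and $T$, in such an order and with such a numbering that, for

$$\delta_i=T_i-S_i,$$

the vector $\delta_1$ is positive. The levels in $S$ and $T$ will be written $s_i$ and $t_i$.

We may exchange the two coordinates if we replace $\alpha,\gamma_i,f(t)$ by $1/\alpha,\gamma_i/\alpha,f(\alpha t)$, as in Lemma 4 of [1]. This preserves the spread and exchanges the two kinds of step. So if $\eta\ge1$ we may assume that stage $\eta$ was reached by a step of the first kind. Then

$$e=u_{\eta-1}\preceq u,\qquad a>c,\qquad b\ge d,\qquad \ell(e)\le1.\tag{2}$$

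In that case a positive $\delta_i=pu+qw=pe+(q-p)w$ was not positive at stage $\eta-1$. Hence $1\le q\le p$, and $\delta_i$ has the splitting

$$\delta_i=qe+(p-q)u.\tag{3}$$

So $e$ is a part of every positive $\delta_i$, and this is also true when $\eta=0$. By Lemma 1, none of the vectors $-\delta_i$ is positive.

**LEMMA 5:** *The indices can be numbered so that*

$$-\delta_2=p_2u-q_2w,\qquad \delta_3=p_3u-q_3w,\qquad p_2,q_3\ge1,\quad q_2,p_3\ge0,$$

*and*

$$t_2\le s_3,\qquad t_3\le s_2,\qquad t_2-s_2<\ell(w).\tag{4}$$

*Moreover, one of the following holds:*

*(A) $t_2<s_2$, the first inequality in (4) is strict if $S=Y$, and the second is strict if $T=Y$;*

*(B) $t_3<s_3$, the first inequality in (4) is strict if $T=Y$, and the second is strict if $S=Y$.*

Proof: The $\delta_i$ which are not positive fall into two groups, of the forms $-(p_iu-q_iw)$ and $p_iu-q_iw$, with $p_i,q_i\ge0$. Let $P,Q$ be the sums of the $p_i,q_i$ over the first group, and $P',Q'$ the sums over the second. Since $\sum\delta_i=0$, we have $P>P'$ and $Q'>Q$, so $PQ'>P'Q$. On expanding, we find an index $2$ in the first group and an index $3$ in the second with $p_2q_3>p_3q_2$.

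Write $-\delta_2=(x_2,-y_2)$ and $\delta_3=(x_3,-y_3)$. These four numbers are nonnegative, and $x_2y_3>x_3y_2$ because $ad-bc=1$. Put

$$g=(\min(x_2,x_3),\,-\min(y_2,y_3)),$$

so that $g\preceq-\delta_2$ and $g\preceq\delta_3$. If $g=0$, then $x_3=y_2=0$, whence $b=c=0$ and $\eta=0$. But then $(1,0)$ is a common part of $\delta_1$ and $-\delta_2$, contrary to Lemma 1. Thus $g\neq0$, and Lemma 1 shows also that $\ell(g)\ne0$.

Suppose that $\ell(g)>0$. We claim that $\ell(g)\le\ell(-\delta_2)=s_2-t_2$. This is clear if $y_2\le y_3$. If $y_2>y_3$, then $x_2>x_3$, and

$$\ell(g)=y_3(x_3/y_3-\alpha)<y_2(x_2/y_2-\alpha)=\ell(-\delta_2).$$

Now $2$ can pass $g$ to $3$ in $S$, and $3$ can pass $g$ to $2$ in $T$. So $s_2-s_3$ and $t_3-t_2$ are at most $\ell(g)\le s_2-t_2$. This gives the first two inequalities in (4), and Lemma 2(a) gives (A).

Suppose that $\ell(g)<0$. The same computation with the coordinates exchanged gives $\ell(-g)\le s_3-t_3$. Now $2$ can pass $-g$ to $3$ in $T$, and $3$ can pass $-g$ to $2$ in $S$. So $t_2-t_3$ and $s_3-s_2$ are at most $s_3-t_3$. We obtain the same two inequalities, together with (B).

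Finally, suppose that $t_2-s_2\ge\ell(w)$. Then $q_2\ge1$, and $s_3-t_3\ge t_2-s_2\ge\ell(w)$. So $w$ is a common part of $\delta_2$ and $-\delta_3$, which is impossible.

Note that $u\preceq-\delta_2$ and $w\preceq-\delta_3$. We next use the indices $2$ and $3$ to show that the point $T_1$ is small.

**LEMMA 6:** *We have $\eta\ge1$, $c\ge1$, $a\ge2$ and $\ell(w)\le|\alpha-1|$. The coordinates of $T_1$ are at most $a-1$ and $d-1$ respectively.*

Proof: Let $S_1=(m,n)$ and $T_1=(m',n')$. Recall that $t_1-s_1\ge\ell(e)$.

We first show that $m\ge c$ and $m'\ge a$ cannot both hold. If they do, then $1$ can pass $u$ to $2$ in $T$, and $3$ can pass $w$ to $1$ in $S$. Hence

$$t_1-t_2\le\ell(u),\qquad s_3-s_1\le\ell(w),\qquad t_2-s_3\le0.$$

Adding, we see that all three are equalities, so $s_1<s_3=t_2<t_1$. In case (A) we must have $T=Y$ and $s_1<s_2$, and Lemma 2(b) makes the first displayed inequality strict. In case (B) we must have $S=Y$ and $t_3<t_1$, and Lemma 2(b) makes the second strict. Both are contradictions.

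Likewise $n\ge b$ and $n'\ge d$ cannot both hold. For then $1$ can pass $w$ to $3$ in $T$, and $2$ can pass $u$ to $1$ in $S$, so

$$t_1-t_3\le\ell(w),\qquad s_2-s_1\le\ell(u),\qquad t_3-s_2\le0.$$

Again all are equalities. In case (A) we have $S=Y$ and $t_2<t_1$, and in case (B) we have $T=Y$ and $s_1<s_3$. Each contradicts Lemma 2(b).

If $\eta=0$, then $m\ge0=c$ and $m'\ge1=a$, which we have excluded. So $\eta\ge1$, and (2) and (3) apply. Since $e\preceq\delta_1$, we have $m'\ge m+a-c$ and $n\ge n'+b-d$. The two exclusions therefore give $m<c$ and $n'<d$. In particular $a>c\ge1$.

If $\delta_1=e$, then $m'=m+a-c<a$. Otherwise the splitting (3) contains, besides one copy of $e$, a further piece $z\in\{e,u\}$, and $t_1-s_1\ge\ell(e)+\ell(z)$. In $S$ the index $2$ can pass $z$ to $1$, so $s_2-s_1\le\ell(z)$. If $m'\ge a$, then $t_1-t_2\le\ell(u)$ as before. Adding these two inequalities to the last one in (4) gives $t_1-s_1<\ell(e)+\ell(z)$, a contradiction. Hence $m'<a$.

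Since $\eta\ge1$, we have $\alpha\ne1$. If $\alpha>1$, then $\ell(w)\le\ell(w_1)=\alpha-1$. If $\alpha<1$, then $c\ge1$ forces $\eta\ge2$, and $\ell(w)<\ell(u_{\eta-1})\le\ell(u_1)=1-\alpha$.

Now split the positive $\delta_i$ by (3), and the others, up to sign, by Lemma 3 at stage $\eta$. The pieces have total zero, and each is $e$, $\pm u$, $\pm w$, or $\pm v_h$ with $h\ge\eta$. By (∗) and Lemma 1, some $\pm v_h$ occurs. Let $H$ be the largest such $h$, and write

$$v=v_H=pu-qw,\qquad \Delta=|\det(e,v)|=p+q.$$

Here $p,q\ge1$, because $v_\eta=u-w$ and $v_{h+1}$ is $v_h-w_h$ or $v_h+u_h$ according to the kind of step.

**LEMMA 7:** $\Delta<D$.

Proof: We begin with a remark. If $u\preceq-\delta_i$, then in $S$ the index $i$ can pass $e$ to $1$. By Lemma 2,

$$s_i\le s_1+\ell(e)\le t_1,\quad\text{and the first inequality is strict if }S=Y.\tag{5}$$

This applies in particular to $i=2$.

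Let $\delta_j$ have $v$ or $-v$ as a piece. Put $Z=T_j$ in the first case and $Z=S_j$ in the second, and let $\lambda=\ell(Z)+\gamma_j$. The first coordinate of $Z$ is at least $pa+qc$. By Lemma 6, and since $\alpha d=c+\ell(w)$,

$$\begin{aligned}\ell(Z)-\ell(T_1)&\ge pa+qc-(a-1)-\alpha(d-1)\\&=(p-1)a+(q-1)c+1+\alpha-\ell(w)\\&\ge2(p-1)+(q-1)+2\mu\;\ge\;(p-1)+\mu\Delta.\end{aligned}$$

Consequently

$$\mu D\ \ge\ \gamma_1-\gamma_j\ \ge\ (t_1-\lambda)+(p-1)+\mu\Delta.\tag{6}$$

Every piece has nonzero first coordinate, so the last inequality is strict unless $\delta_j=\pm v$.

*Case I: $p\ge2$.* If $-v$ is a piece of $\delta_j$, then $\lambda\le t_1$ by (5). If $v$ is a piece, then $j$ can pass $u$ to $2$ in $T$. By (4), (5) and (2),

$$\lambda\le t_2+\ell(u)<s_2+\ell(e)\le t_1+1.$$

In either event (6) gives $\Delta<D$.

In the remaining cases $p=1$. All steps from stage $\eta$ to stage $H$ are then of the first kind. So the pieces of $-\delta_2$ and $\delta_3$ are among $-w$ and the vectors $u-iw$ with $0\le i\le q$, and $\ell(u-iw)>0$ for $i<q$.

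*Case II: $p=1$, and $v$ is a piece of $\delta_j$.* Since $p_2\ge1$, the vector $-\delta_2$ has a piece $z=u-iw$, and $i<q$ by Lemma 1. As $z\preceq v$, the index $j$ can pass $z$ to $2$ in $T$. Thus

$$\lambda=t_j\le t_2+\ell(z)\le s_2\le t_1.$$

The first inequality is strict if $T=Y$, by Lemma 2(a), and the last is strict if $S=Y$, by (5). Again (6) gives $\Delta<D$.

*Case III: $p=1$, and $-v$ is a piece of $\delta_j$.* Here $j\ne1,3$. By (5) and (6) we have $\Delta\le D$, and equality requires

$$S=X,\qquad s_j=s_1+\ell(e),\qquad\delta_j=-v.$$

Assume these conditions. In $X$, add $e,-u,-w$ at the indices $1,j,3$ respectively. The result is an allocation, and the levels $s_1,s_j,s_3$ become $s_j,\ s_1+\ell(w),\ s_3-\ell(w)$. Since $X$ is 3-optimal,

$$s_3\le s_1+\ell(w)=s_j-\ell(u).\tag{7}$$

As $q_3\ge1$, some piece $z$ of $\delta_3$ differs from $u$, and $z\ne v$ by Lemma 1. If $z=u-iw$ with $1\le i<q$, then $j$ can pass $z$ to $3$ in $S$. This gives $s_j-s_3\le\ell(z)<\ell(u)$, contrary to (7). If $z=-w$, then $j$ can pass $w$ to $3$ in $T$, and so

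$$t_j\le t_3+\ell(w)\le s_3\le s_j-\ell(u).$$

This is impossible, because $s_j-t_j=\ell(v)<\ell(u)$. The lemma follows.

It remains to find a short relation among the pieces. The next lemma does not depend on the preceding ones. For vectors lying, up to sign, on one line that misses the origin, it is the bound of Diaconis, Graham and Sturmfels [3] for homogeneous primitive partition identities. Counting partial sums in a bounded region is a standard device, used there as well. Allowing the sums to leave the region for a single step is the idea of Sevast'janov's nonstrict summation [9].

**LEMMA 8:** *Let $e,v$ be any independent primitive vectors of $\mathbb Z^2$, and let $\Delta=|\det(e,v)|$. Call a nonzero lattice vector $z$ irreducible if the closed, possibly degenerate, parallelogram with opposite vertices $0,z$ and sides parallel to $e,v$ contains no other lattice point. Then every nonempty family of irreducible vectors with sum zero has a nonempty subfamily of at most $2\Delta$ members with sum zero.*

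Proof: We may assume that no proper nonempty subfamily has sum zero, and that there are more than two members. Then no two members are opposite. After changing the signs of $e$ and $v$ if necessary, we may assume that

$$\text{neither }e\text{ nor }-v\text{ is a member.}\tag{8}$$

Use coordinates in which $v=(1,0)$ and $e=(0,1)$, so that the parallelograms become rectangles. Irreducible vectors $z=(x,y)$ and $z'=(x',y')$ have three properties.

(a) Unless $z$ is $\pm e$ or $\pm v$, we have $0<|x|<1$ and $0<|y|<1$.

(b) If $z\ne z'$ lie in the same open quadrant, then $|x|-|x'|$ and $|y|-|y'|$ are nonzero and of opposite signs.

(c) If $x-x'>1$, then $yy'\le0$. The same holds with the coordinates exchanged.

The first two follow directly from the definition and the primitivity of $e$ and $v$. If (c) failed, (a) would give $x'<x-1<0<x'+1<x$. Then $z-v$ would lie in the rectangle of $z'$ if $|y|\le|y'|$, and $z'+v$ would lie in the rectangle of $z$ otherwise. Both contradict irreducibility.

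The square $B=[0,1)^2$ contains exactly $\Delta$ lattice points. We claim that if a nonempty subfamily $R$ has sum $-\rho$, where $\rho\in B$, then some one or two members of $R$ can be added to $\rho$ to give a point of $B$. Granting this, we can start at $0$ and use up the whole family, one or two members at a move, always landing in $B$. The starting points of the moves are distinct, since no proper nonempty subfamily has sum zero. So there are at most $\Delta$ moves, and the lemma follows.

Suppose that the claim fails for $R$ and $\rho$. Label a vector $z$ *east* if the first coordinate of $\rho+z$ is at least $1$, and *west* if it is negative. Define *north* and *south* likewise from the second coordinate. Every member of $R$, and every sum of two members, has at least one label. The sum of all the members has none. By (a), a sum of two members never has the label opposite to a label of either summand.

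*Step 1: two adjacent labels cannot account for all members of $R$.* The four cases are alike, so suppose that every member is east or north. Let $R_1$ consist of the members with $y<0$, which are east. Let $R_2$ consist of those with $x<0$, which are north. For $z\in R_1$ and $z'\in R_2$, the sum $z+z'$ is neither west nor south, so it is east or north. By (b), applied to $z$ and $-z'$, its two coordinates have the same sign, and hence both are positive.

Pair off members of $R_1$ with members of $R_2$ as far as possible, and replace each pair by its sum. If a member of $R_1$ is left over, all terms have $x\ge0$ and one of them is east, so the total is east. If a member of $R_2$ is left over, the total is similarly north. If none is left over, all terms have nonnegative coordinates and each is east or north, so the total again has a label. This is a contradiction.

*Step 2: some member $z$ has two labels, and each of the two opposite labels occurs in $R$.* If $z$ is east and $z'$ is west, then $z+z'$ is north or south. Also $x-x'>1$, so by (c) the number $y+y'$ lies between $y$ and $y'$. Hence one of $z,z'$ has two labels. The same is true of a north member and a south member. By Step 1 some two opposite labels occur, so some member $z$ has two labels.

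Say that $z$ is east and north, the other cases again being alike. Suppose that no member is south. By Step 1 there is a west member $z'$, and there is a member $z''$ which is neither west nor north, and so is east only. One of $z',z''$ has two labels, so $z'$ is north. Then $x-x'>1$ and $yy'>0$, contrary to (c). Thus some member is south, and by the same argument some member is west.

*Step 3.* Let $z$ be as in Step 2, and let $\kappa$ be the corner of the closure of $B$ named by its two labels. The lattice point $\kappa-\rho$ lies in the rectangle of $z$, so $\kappa=\rho$ or $\kappa=\rho+z$.

If $\kappa=\rho$, then $\rho=0$ and $z$ is west and south. By Step 2 some member is north. This member has $y\ge1$, so it is $e$, contrary to (8).

If $\kappa=\rho+z$, then $z$ is neither west nor south, so $\kappa=(1,1)$. By Step 2 there is a west member $z'$, and $y'\le0$ by (c). The only label available to $z+z'$ is north, so $y'\ge0$. Hence $z'=-v$, again contrary to (8). This proves the claim and the lemma.

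We can now prove part (i) of the theorem. The vectors $e=u_\eta+w_\eta$ and $v=u_H-w_H$ are primitive. Up to sign, every piece is $e$, $v$, $u_h$ or $w_h$, with $\eta\le h\le H$.

In the basis $u_h,w_h$, the coordinates of $e$ have signs $(+,+)$ and those of $v$ have signs $(+,-)$. So $u_h$ lies in the cone spanned by $e$ and $v$, and every nonzero lattice point of this cone has $u_h$-coordinate at least $1$. Therefore $u_h$ is not the sum of two such points, which means that it is irreducible. The same argument in the cone spanned by $e$ and $-v$ applies to $w_h$.

By Lemma 8, some nonempty collection of at most $2\Delta$ pieces has sum zero. Grouping these pieces by index, we conclude from Lemma 1 that

$$k<2\Delta.\tag{9}$$

But $\Delta\le\lceil D\rceil-1$ by Lemma 7. So (9) is impossible for $k=k(D)$, and (i) is proved.

We turn to part (ii). Subtracting a linear function from $f$ changes all costs by the same amount, so we may assume that $f$ has its minimum at $0$. For $\lambda>0$ let $\theta(\lambda)$ be the unique number in $(0,\lambda)$ with $f(\theta)=f(\theta-\lambda)$. Both $\theta(\lambda)$ and $\lambda-\theta(\lambda)$ increase with $\lambda$, so $\theta$ is continuous. For irrational $\alpha$, a *gap* is a pair $(z,z')$ of points of $\mathbb N^2$ such that $\ell(z)<\ell(z')$ are consecutive values of $\ell$ on $\mathbb N^2$.

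**LEMMA 9:** *Let $\alpha$ be irrational, and let $(z_i,z'_i)$, $1\le i\le r$, be gaps, not necessarily distinct. Suppose that $\sum\varepsilon_i(z'_i-z_i)=0$ for certain signs $\varepsilon_i$, and that no proper nonempty subsum vanishes. Then for suitable $M,N$, and for suitable shifts arbitrarily close to the numbers*

$$\gamma_i=\theta\big(\ell(z'_i-z_i)\big)-\ell(z'_i),$$

*some $(r-1)$-optimal allocation is not globally optimal.*

Proof: With the displayed shifts, the $i$th term of the cost is minimized over $\mathbb N^2$ exactly at $z_i$ and $z'_i$. Let $(X_i,Y_i)$ be $(z_i,z'_i)$ if $\varepsilon_i=1$, and $(z'_i,z_i)$ otherwise. Then $X$ and $Y$ have the same sum, which we take as $(M,N)$. By the hypothesis on subsums they are the only global optima. A sufficiently small change of $\gamma_1$ makes their costs unequal and leaves every other allocation more costly than both. Since they differ at all $r$ indices, the worse of the two is $(r-1)$-optimal.

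For $D=0$, part (ii) follows from the example in [1]. With $\alpha=2$, the allocation $(0,1),(0,2),(3,0)$ is 2-optimal, while $(1,1),(1,1),(1,1)$ has smaller cost.

Next let $0<D\le2$, and let $\alpha$ be any positive irrational number. We need three gaps close together, of the kind familiar from the three-distance theorem. Take a late stage reached by a step of the first kind, and write its vectors $u,w$ as in (1). Then $a>c\ge1$ and $b\ge d$, and $d$ is as large as we please. From $d\,\ell(u)+b\,\ell(w)=1$ we get $\ell(u)<1/d$ and $\ell(w)<1/b$.

Let $(m,n)\in\mathbb N^2$ satisfy $m<a+c$ and $n<b+d$, and suppose that $(m,n)+g\in\mathbb N^2$ with $\ell(g)>0$. The bounds exclude $g=\pm(pu-qw)$ with $p,q\ge1$, so $g$ is a nonnegative combination of $u$ and $w$. It must involve $u$ if $m<c$, and it must involve $w$ if $n<b$. Now put

$$z=(c-1,b-1),\qquad z'=z+u+w=(a-1,d-1),\qquad z''=z'+iw,\quad i=\lfloor(a-1)/c\rfloor.$$

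From $ad-bc=1$ we obtain $id\le b<(i+1)d$. So the first coordinate of $z''$ lies in $[0,c)$ and the second in $[b,b+d)$. It follows that $(z,z')$, $(z',z'+w)$ and $(z'',z''+u)$ are gaps. Their values of $\ell$ lie in an interval of length $2\ell(u)+(i+1)\ell(w)<4/d$, and so do the three numbers $-\gamma_j$ of Lemma 9. Applying that lemma to the relation $(u+w)-w-u=0$, we obtain a 2-optimal allocation which is not globally optimal. The spread is less than $4/(d\mu)$, which is less than $D$ for large $d$.

Finally let $D>2$, and put $\nu=\lceil D\rceil-1$, so that $2\le\nu<D$. Take $\alpha=1+\epsilon$, where $\epsilon$ is irrational and $0<\epsilon<1/\nu$. For $0\le j\le\nu$ the pair $((0,j),(j+1,0))$ is a gap, since $\ell\le j\alpha<j+1$ where $m+n\le j$, and $\ell\ge j+1$ elsewhere. The vectors $g_j=(j+1,-j)$ satisfy

$$(\nu-1)g_0+g_\nu-\nu g_1=0,$$

which is the extremal identity of [3]. Counted with multiplicity it has $2\nu$ terms. In a vanishing subsum, the second coordinate shows that $g_\nu$ and the $\nu$ copies of $-g_1$ are all present or all absent. The first coordinate then shows that the subsum is full or empty. Hence Lemma 9 applies with $r=2\nu=k(D)$. The numbers displayed there are $\theta(1-j\epsilon)-j-1$ for $j=0,1,\nu$, and their spread tends to $\nu<D$ as $\epsilon\to0$. Both parts of the theorem are now established.

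The same lemmas yield the theorem of Burr and Graham. Let $\alpha$ be irrational, let the shifts vanish, and take $k=2$. We used $k\ge3$ only in the two appeals to (∗) and in excluding equality in Lemma 7. The first appeal concerns rational $\alpha$ only. The inequality $\Delta\le D$ remains valid, so no piece $\pm v_h$ can occur, and $-\delta_2$ is a positive multiple of $u$. Passing $e$ between the indices $1$ and $2$ gives

$$t_1-\ell(e)\le t_2<s_2\le t_1.$$

By the bounds on $T_1$ in Lemma 6, every $g$ with $\ell(g)>0$ and $T_1-g\in\mathbb N^2$ is positive. So no value of $\ell$ on $\mathbb N^2$ lies strictly between $t_1-\ell(e)$ and $t_1$. Hence $\ell(-\delta_2)=\ell(e)$, and by irrationality $-\delta_2=e$, a contradiction.

If the shifts are unrestricted, rational and irrational $\alpha$ behave differently. Let $\alpha=P/Q$ in lowest terms. The algorithm ends with $v_h=(P,-Q)$, so $v\preceq(P,-Q)$. Since $a,b,c,d\ge1$ at stage $\eta$, we get $\Delta\le\min(P,Q)$. By (9), the value $k=\max(3,2\min(P,Q))$ therefore suffices for all shifts. For irrational $\alpha$, no value of $k$ suffices for all shifts. To see this we may assume $\alpha>1$, so that $((0,0),(1,0))$ is a gap. Lemma 9 then applies to the relation $(1,0)-du-bw=0$, with the gaps found above, and this relation has $b+d+1$ terms.

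Burr and Graham also expected an analogue of their theorem for the unshifted objective function

$$\sum_{i=1}^r f(k_i+\alpha m_i+\beta n_i),$$

with three prescribed sums, and suggested that changes at three indices might be the right notion. In fact, *for every strictly convex $f$ and every $r\ge3$ there is such a problem, with $\alpha,\beta>0$ and with $1,\alpha,\beta$ linearly independent over the rationals, in which some $(r-1)$-optimal allocation is not globally optimal.*

To prove this, put $\nu=r-1$ and take the three sums to be $\nu+1$, $\nu(\nu-1)$ and $1$. Begin with $\alpha=1+1/\nu$, and set $L=\nu+1-1/\nu$. If the index with $n_i=1$ has level $\beta+x$, then $x=0$ or $x\ge1$. The cost is at least

$$G(x)=f(\beta+x)+\nu f\big(L+(1-x)/\nu\big),$$

with equality exactly when the other $\nu$ levels agree. Equality is attained for $x=1$ by giving each other index $(1,\nu-1,0)$. It is attained for $x=0$ by giving one of them $(\nu+1,0,0)$ and the rest $(0,\nu,0)$.

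Comparing slopes of chords of $f$, and using continuity, we find $\beta\in[\nu,L]$ with $G(0)=G(1)$. Since $G$ is strictly convex, the global optima then form two nonempty classes $C_0$ and $C_1$, with $x=0$ and $x=1$. The other levels are $L+1/\nu$ in $C_0$ and $L$ in $C_1$, so members of different classes differ at every index.

A small increase of $\beta$ makes $C_0$ strictly cheaper than $C_1$, and leaves both cheaper than all other allocations. A further small change of $\alpha$ and $\beta$ preserves these strict inequalities and makes $1,\alpha,\beta$ independent. A cheapest member of $C_1$ is now $(r-1)$-optimal but not globally optimal.

Two questions remain. First, our examples for $D>2$ have $\alpha$ close to $1$, and one may ask for the least sufficient $k$ as a function of both $\alpha$ and $D$. Second, in the last construction $\beta$ grows with $r$. We do not know whether a fixed number of indices suffices in three dimensions when $\alpha$ and $\beta$ are confined to a compact set of positive numbers.
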